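# Infinitely Many Eigenvalue Contours in the Non-Hermitian Anderson Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-real eigenvalues of a long Hatano–Nelson ring accumulate on closed contours. Goldsheid and Khoruzhenko left open whether the number of contours must be finite when the disorder is independent and identically distributed. We show that it need not be. For a sufficiently strong symmetric binary potential it is infinite for a residual set of fields in the whole range where real and complex eigenvalues coexist. For any bounded potential we express the number of contours of height greater than $\varepsilon$, integrated over this range, through the entropy of the density of states. This integral is at most $\log(1/\varepsilon)+O(1)$, and strong binary disorder attains the logarithmic rate with a constant arbitrarily close to one. Finally, for a generic distribution with a finite logarithmic moment (such a distribution is unbounded), almost every field above the critical one produces infinitely many contours, and the eigenvalue curve meets the real axis in a Cantor set.

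---

**1.** An imaginary vector potential pushes the eigenvalues of a disordered ring off the real axis. Hatano and Nelson [1] discovered this effect in a model of flux-line depinning and observed that the complex eigenvalues line up along a curve. Goldsheid and Khoruzhenko [2,3] proved that the curve is a level line of the Lyapunov exponent of the Hermitian problem; see also [4]. The spacing of the complex eigenvalues and the reality of the remaining ones were established later [5].

Less is known about the shape of the curve. It is a union of closed contours, and the question whether there can be infinitely many of them for independent identically distributed coefficients was raised in [2] and again in [3]. Solvable examples give very few. There is one contour for Cauchy disorder [2], and there are one or two for a binary potential in the limit of one-way hopping [6]. The closest general result we know is due to Wang, Wang, You and Zhou [7, Corollary 1.1]. For a class of strictly ergodic potentials with continuous Lyapunov exponent they prove finiteness above the upper critical field, where no real spectrum is left.

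In this paper we answer the question by showing that finiteness can fail below that field, even for a potential with two values. We also determine how fast small contours can proliferate, on average over the field, and we construct heavy-tailed potentials for which finiteness fails at almost every supercritical field.

All our examples belong to the site-random model

$$-e^{-g}\psi_{k-1}-e^{g}\psi_{k+1}+q_k\psi_k=z\psi_k \tag{1}$$

on a ring whose length tends to infinity. We call $g>0$ the field. The $q_k$ are independent with a common law $P$, which is not concentrated at one point and satisfies $\langle\log(1+|q_0|)\rangle<\infty$; angle brackets stand for expectation. These assumptions fall within those of [2]. By the *symmetric alloy* we mean the case $q_k=\pm W$ with equal probabilities.

**2.** We first collect the known facts that will be used [3,8]. Let $H$ be the operator on $l_2(\mathbb Z)$ given by the left-hand side of Eq. (1) with $g=0$. Its integrated density of states $N$ is continuous. The measure $dN$ is the averaged spectral measure of one site, and also the almost sure limit of the eigenvalue distributions of finite sections of $H$. Its support is $\Sigma=\operatorname{supp}P+[-2,2]$. The Lyapunov exponent is given by the Thouless formula,

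$$\gamma(z)=\operatorname{Re}F(z),\qquad F(z)=\int\log(z-\lambda)\,dN(\lambda),\qquad \operatorname{Im}z\ge0. \tag{2}$$

It is non-negative and continuous, and it tends to infinity as $z\to\infty$. By Eq. (2), $\gamma$ is the Poisson integral of its values on the real axis, and

$$d(t,r):=\gamma(t+ir)-\gamma(t)=\frac12\int\log\Big(1+\frac{r^2}{(t-\lambda)^2}\Big)dN(\lambda). \tag{3}$$

We write $z=x+iy$ and denote partial derivatives by subscripts, so that $F'=\gamma_x-i\gamma_y$ and $\gamma_y>0$ for $y>0$.

Put

$$U_g=\{x\in\mathbb R:\gamma(x)<g\},\qquad Z_g=\{x\in\mathbb R:\gamma(x)=g\}.$$

Over each component of $U_g$ the equation $\gamma(z)=g$ defines an arc. Together with its complex conjugate this arc forms a *contour*. The non-real part of the limit eigenvalue distribution of Eq. (1) is carried by the contours and has a positive density on each of them [2,3]. The critical fields are $g_1=\min_{\mathbb R}\gamma=\min_\Sigma\gamma$ and $g_2=\sup_\Sigma\gamma$. Real and complex spectra coexist when $g_1<g<g_2$.

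Let $K(g)$ be the number of contours. Let $K_\varepsilon(g)$ be the number of those whose height exceeds $\varepsilon$, that is, the number of components of $U_g$ containing a point $x$ with $\gamma(x+i\varepsilon)<g$. We will prove the following three statements.

**(A)** *Suppose that $P$ has atoms at $v$ and $v'$, that $p=P(\{v\})$, and that $|v-v'|>(p^{-1}-p)^2$. Then $\gamma$ is monotone on no subinterval of the non-empty interval*

$$I=\{x:\ |x-v'|<2,\ \ |x-v|>p^2+p^{-2}\},$$

*and $K(g)=\infty$ for all $g$ in the interval $\gamma(I)$ outside a meagre set. For the symmetric alloy this applies when $W>9/4\cdot 1/2=9/8$. If $W\ge25/8$, then $K(g)=\infty$ on a residual subset of the whole interval $[g_1,g_2]$.*

**(B)** *Suppose that $P$ has compact support. For $0<\varepsilon<1$ let $\rho_\varepsilon(x)=\pi^{-1}\gamma_y(x+i\varepsilon)$ be the Poisson smoothing of $dN$, and set*

$$\mathcal K(\varepsilon)=\int_{g_1}^{g_2}K_\varepsilon(g)\,dg,\qquad S(\varepsilon)=\int\rho_\varepsilon\log(1+\rho_\varepsilon)\,dx .$$

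*Then, with constants depending only on $P$,*

$$\mathcal K(\varepsilon)=S(\varepsilon)+O\big(\log(2+S(\varepsilon))\big),\qquad \mathcal K(\varepsilon)\le\log\frac1\varepsilon+O(1). \tag{4}$$

*If $P$ is supported by two points, then*

$$\liminf_{\varepsilon\to0}\frac{\mathcal K(\varepsilon)}{\log(1/\varepsilon)}\ge1-\frac{2\log2}{g_1}. \tag{5}$$

Martinelli and Micheli [9] proved that $g_1\to\infty$ for the alloy as $W\to\infty$. Hence neither the logarithm nor its coefficient in the upper bound (4) can be improved in general.

For the last statement let $\mathcal P_s$ be the space of probability laws with $\int\log^s(1+|q|)\,dP<\infty$. Convergence in $\mathcal P_s$ means weak convergence together with convergence of this integral. After the substitution $q\mapsto\operatorname{sgn}(q)\log(1+|q|)$ this is the Wasserstein space of order $s$, so Baire's theorem applies. The case $s=1$ corresponds to the moment assumption of [2].

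**(C)** *Let $1\le s<3/2$. For every $P$ in a dense $G_\delta$ subset of $\mathcal P_s$ one has $\Sigma=\mathbb R$, and for Lebesgue almost every $g>g_1$ the set $Z_g$ is a Cantor set and $K(g)=\infty$.*

The proofs of (A) and (C) share an elementary observation. Call $g$ *regular* if it is not the value of $\gamma|_{\mathbb R}$ at a local extremum. Only countably many $g$ fail to be regular, since each of them is the maximum or the minimum of $\gamma$ on a rational interval. For regular $g$ every point of $Z_g$ is a limit both of points with $\gamma<g$ and of points with $\gamma>g$. In that case distinct contours do not touch, and $K(g)=\infty$ whenever $Z_g$ is infinite.

For rational $a<b$ introduce the compact sets

$$X^\pm_{ab}=\{x\in[a,b]:\ \pm(t-x)(\gamma(t)-\gamma(x))\ge0\ \text{ for all }t\in[a,b]\}. \tag{6}$$

If $g$ is regular and $x$ is an isolated point of $Z_g$, then $\gamma-g$ changes sign at $x$. Thus $x$ belongs to $X^+_{ab}$ or $X^-_{ab}$ for every sufficiently short rational interval around $x$. To exclude isolated points for most $g$, it is therefore enough to show that the sets $\gamma(X^\pm_{ab})$ are small.

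Below, $C$ and $c$ are positive constants which may change from line to line, and $|X|$ is the Lebesgue measure of a set $X$.

**3.** In this section we prove (A). Monotonicity of $\gamma$ limits how singular $dN$ can be, and bound states of finite clusters violate this limit.

Suppose that $\gamma$ is monotone near a real point $E$. Differentiating the Poisson integral gives

$$\gamma_x(x+iy)=\frac1\pi\int\frac{2y\,(t-x)(\gamma(t)-\gamma(x))}{((t-x)^2+y^2)^2}\,dt .$$

For $z$ in a small upper half-disc centred at $E$, the interval of monotonicity makes a contribution of one sign, and the rest of the integral is bounded. Hence, for a suitable real constant $C_0$, the function $F'+C_0$ maps the half-disc into a quadrant, and its square maps it into a half-plane. An analytic map from a disc into a half-plane grows at most as the inverse distance to the boundary. Using a small disc tangent to the real axis at $E$, we obtain

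$$\gamma_y(E+iy)\le Cy^{-1/2}\qquad(y\to0). \tag{7}$$

We now show that Eq. (7) fails on a dense subset of $I$. The mechanism is Halperin's, made rigorous by Simon and Taylor [10]. We give the argument in the form that yields the exponent we need.

Let $H^{(\ell)}$ have potential $v'$ on the sites $1,\dots,\ell$ and $v$ elsewhere. Truncated plane waves show that each point of $[v'-2,v'+2]$ is within $O(\ell^{-1/2})$ of its spectrum. Outside $[v-2,v+2]$ this spectrum consists of eigenvalues. The eigenvalues of the operators $H^{(\ell)}$ are therefore dense in $I$. Fix $\ell$ and one such eigenvalue $E\in I$, with eigenfunction $\psi$.

For $z$ near $E$ define $\mu_z$ by $\mu_z+\mu_z^{-1}=v-z$ and $|\mu_z|<1$. The definition of $I$ gives $|\mu_E|<p^2$. We have $\psi_{\ell+1}=\mu_E\psi_\ell$ and $\psi_0=\mu_E\psi_1$, so $\psi_1$ and $\psi_\ell$ are non-zero.

Take a large integer $j$ and put $y=|\mu_E|^{2j}$, $z=E+iy$. Let $m_k^+$ and $m_k^-$ be the $(k,k)$ entries of the resolvents at $z$ of the random operator $H$ restricted to $[k,\infty)$ and $(-\infty,k]$. With $G=(H-z)^{-1}$,

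$$m^\pm_k=\frac1{q_k-z-m^\pm_{k\pm1}},\qquad \frac1{G_{11}}=q_1-z-m_0^--m_2^+ . \tag{8}$$

Consider the event that the potential agrees with that of $H^{(\ell)}$ for $-j<k\le\ell+j$, and that both $m=m^-_{-j}$ and $m=m^+_{\ell+j+1}$ satisfy

$$|m^{-1}-\mu_z|\ge|v-v'|/2. \tag{9}$$

The three requirements are independent. Whatever the potential further out, Eq. (8) shows that at least one of the choices $v,v'$ at the end site ensures (9). The event thus has probability at least $cp^{2j}$, where $c$ does not depend on $j$.

The map $m\mapsto(v-z-m)^{-1}$ multiplies the ratio $(m-\mu_z)/(m-\mu_z^{-1})$ by $\mu_z^2$. This ratio is bounded under condition (9), and $|\mu_z|^{2j}=O(y)$. On our event, therefore, both $m_0^-$ and $m^+_{\ell+1}$ equal $\mu_E+O(y)$.

By Eq. (8), $1/G_{11}$ is a fixed rational function of $(z,m_0^-,m^+_{\ell+1})$. At the point $(E,\mu_E,\mu_E)$ it is regular and equals $v'-E-(\psi_0+\psi_2)/\psi_1=0$. Consequently $|G_{11}|\ge c/y$ on the event. Since $\operatorname{Im}G_{11}\ge y|G_{11}|^2$ and $\gamma_y=\langle\operatorname{Im}G_{11}\rangle$,

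$$y^{1/2}\gamma_y(E+iy)\ge c\,(p^2/|\mu_E|)^j\longrightarrow\infty .$$

This contradicts Eq. (7), so $\gamma$ is monotone on no subinterval of $I$.

The passage to level sets is classical [11]. Let $[a,b]\subset I$, and suppose that $\gamma(X^+_{ab})$ contains an open interval $\Delta$. If $t<t'$ are points of $[a,b]$ with values in $\Delta$, then $\gamma(t)\le\gamma(t')$. Otherwise a point $x\in X^+_{ab}$ with $\gamma(t')<\gamma(x)<\gamma(t)$ would satisfy $t'<x<t$. So $\gamma$ would be monotone on some interval, which is impossible. The same argument applies to $X^-_{ab}$.

All these compact sets $\gamma(X^\pm_{ab})$ are thus nowhere dense. For regular $g\in\gamma(I)$ outside their union, $Z_g\cap I$ is non-empty and has no isolated points, and hence $K(g)=\infty$.

For the symmetric alloy take $v=-W$, $v'=W$ and $p=1/2$. If $W\ge25/8$, then $I=(W-2,W+2)$. As $\gamma$ is even, the closure of $\gamma(I)$ is $[g_1,g_2]$. This proves (A).

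**4.** We turn to (B). Choose $g_*$ so large that $\gamma(x+i)<g_*$ on the convex hull of $\Sigma$. For $g\ge g_*$ there is exactly one contour, and its height exceeds 1.

Since $\gamma$ is concave on intervals disjoint from $\Sigma$, each component of $U_g$ meets $\Sigma$. For $g>g_2$ it then contains a whole component of $\Sigma$, and there are finitely many of these. Hence $\int_0^{g_*}K_\varepsilon\,dg=\mathcal K(\varepsilon)+O(1)$. Put

$$J=U_{g_*},\qquad V=\int_J|\gamma_x(x+i\varepsilon)|\,dx .$$

Our first goal is the relation

$$\mathcal K(\varepsilon)=V/2+O(1). \tag{10}$$

For $g<g_*$, a contour of height greater than $\varepsilon$ meets the segment $J+i\varepsilon$ at least twice. The variation of a function is the integral over $g$ of the number of times it takes the value $g$. Therefore $2\int_0^{g_*}K_\varepsilon\,dg\le V$.

For the opposite inequality we fill in the wells of $\gamma$ that lie under the low contours. Define

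$$\tilde\gamma(x)=\inf_{t\in\mathbb R}\max\Big\{\gamma(t+i\varepsilon),\ \max_{[x,t]}\gamma\Big\},$$

where $[x,t]$ is the segment joining $x$ and $t$. This function is continuous and satisfies $\gamma(x)\le\tilde\gamma(x)\le\gamma(x+i\varepsilon)$. By Eq. (3),

$$\int(\tilde\gamma-\gamma)\,dx\le\int d(x,\varepsilon)\,dx=\pi\varepsilon .$$

The set $\{\tilde\gamma<g\}$ consists of exactly those components of $U_g$ which are counted by $K_\varepsilon(g)$. It follows that the variation of $\min(\tilde\gamma,g_*)$ is at most $2\int_0^{g_*}K_\varepsilon\,dg$. Also $\{\tilde\gamma<g\}=U_g$ for $g\ge g_*$, so on the real axis

$$\gamma=\min(\tilde\gamma,g_*)+(\gamma-g_*)_+-(\tilde\gamma-\gamma).$$

Convolve this identity with the Poisson kernel of width $\varepsilon$ and differentiate. The first term contributes to $V$ no more than its variation. The second is Lipschitz and contributes $O(1)$. The third contributes at most 2, because the derivative of the kernel has $L^1$ norm $2/(\pi\varepsilon)$. This proves Eq. (10).

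The upper bound in (4) follows at once, since

$$V\le\int dN(\lambda)\int_J\frac{dx}{|x+i\varepsilon-\lambda|}\le2\log\frac1\varepsilon+O(1).$$

To compare $V$ with $S$ we use the contour integration behind the $L\log L$ theorems of Zygmund and M. Riesz [12]. The function $f(z)=iF'(z+i\varepsilon)$ has positive real part in the closed upper half-plane and is $O(1/|z|)$ at infinity. Hence $\int_{\mathbb R}f\log(1+f)\,dx=0$. On the real axis $f=\pi\rho_\varepsilon+i\gamma_x$, with $\gamma_x$ evaluated at $x+i\varepsilon$. Taking real parts,

$$\pi\int\rho_\varepsilon\log|1+f|\,dx=\int\gamma_x\arg(1+f)\,dx .$$

The integrand on the right differs from $\frac\pi2|\gamma_x|$ by at most $1+\pi\rho_\varepsilon$. Outside $J$ it is bounded by $\gamma_x^2\le C/(1+x^2)$. Thus

$$V/2=\int\rho_\varepsilon\log|1+f|\,dx+O(1).$$

Now

$$1+\rho_\varepsilon\le|1+f|\le(1+\rho_\varepsilon)\Big(\pi+\frac{|\gamma_x|}{1+\rho_\varepsilon}\Big).$$

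Jensen's inequality for the probability measure $\rho_\varepsilon dx$ gives $S-C\le V/2\le S+\log(V+C)+C$. In particular $V\le4S+C$, and the first formula in (4) follows from Eq. (10).

Finally, let $P$ be supported by two points. We bound $S$ from below by the counting argument that Carmona, Klein and Martinelli used to find a singular part of $dN$ [13]. With probability one, $H$ has pure point spectrum and every eigenfunction with eigenvalue $E$ decays exponentially at the rate $\gamma(E)$ [14, Theorems 1.1 and 1.2].

Let $\mathcal E_k$ be the set of eigenvalues of all possible restrictions of $H$ to $[-k,k]$. It has at most $(2k+1)2^{2k+1}$ points. Fix $0<\beta<g_1$. Truncating an eigenfunction shows that its eigenvalue is within $e^{-\beta k}$ of $\mathcal E_k$ for all large $k$. By dominated convergence, the $dN$-measure of the $e^{-\beta k}$-neighbourhood of $\mathcal E_k$ tends to 1.

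Take $k=\lceil\beta^{-1}\log(1/\varepsilon)\rceil$, and let $A$ be the $k\varepsilon$-neighbourhood of $\mathcal E_k$. As $\varepsilon\to0$,

$$m:=\int_A\rho_\varepsilon\,dx\to1,\qquad |A|\le\varepsilon^{1-(2\log2)/\beta+o(1)} .$$

By convexity, $S\ge m\log(m/|A|)$. Letting $\beta\uparrow g_1$ we obtain Eq. (5), and (B) is proved.

**5.** Statement (C) rests on the fact that $\gamma$ can have deep narrow wells close to almost every energy. Precisely, we will show that for $P$ in a dense $G_\delta$ subset of $\mathcal P_s$, and for both signs,

$$\limsup_{r\downarrow0}\frac{d(x\pm r,r)}r=\infty\quad\text{for almost every }x\in\mathbb R. \tag{11}$$

Let us first derive (C) from this property. If $x\notin\Sigma$, then $d(x\pm r,r)=O(r^2)$. So Eq. (11) forces $\Sigma=\mathbb R$, and $N$ is strictly increasing.

The function $-F'$ maps the upper half-plane into itself and hence has a finite non-tangential limit at almost every $x$. At such a point, for small $r$,

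$$\gamma(x\pm r)=\gamma(x\pm r+ir)-d(x\pm r,r)\le\gamma(x)+C_xr-d(x\pm r,r).$$

By Eq. (11), almost every $x$ is approached from both sides by points where $\gamma<\gamma(x)$. Therefore $|X^\pm_{ab}|=0$.

We must pass from a null set of energies to a null set of fields. The argument below is a simple case of McMillan's sector theorem [15]; for $F$ as a conformal map see [16].

Since $\operatorname{Im}F'<0$ and $\operatorname{Im}F(x)=\pi(1-N(x))$ is strictly decreasing, all difference quotients of $F$ in the closed upper half-plane have negative imaginary part. Thus $F$ is injective. Being continuous and proper, it is a homeomorphism onto a closed set. Consider the domain

$$\Omega=\{u+i\pi(1-N(x)):\ x\in\mathbb R,\ u>\gamma(x)\}.$$

It is connected, avoids $F(\mathbb R)$, and contains $F(iy)$ for large $y$. Hence it lies in the image of the open half-plane.

Let $X=X^+_{ab}$ and $\Gamma(x)=\max_{[a,x]}\gamma$. The domain

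$$D=\{u+i\pi(1-N(x)):\ a<x<b,\ \Gamma(x)<u<\Gamma(b)+1\}\subset\Omega$$

is bounded by a rectifiable Jordan curve, because $\Gamma$ and $N$ are monotone. Moreover $F(X)\subset\partial D$, because $\Gamma=\gamma$ on $X$.

Let $\omega(z)$ be the harmonic measure, in the half-plane, of an open set $O\supset X$. The function $\omega\circ F^{-1}$ is harmonic and non-negative in $D$, and it tends to 1 on $F(X)$. It therefore majorises the harmonic measure of $F(X)$ in $D$. Letting $|O|\to0$ shows that the latter vanishes.

By the theorem of F. and M. Riesz [15], harmonic measure and length have the same null sets on a rectifiable Jordan curve. So $F(X)$ has zero length, and its projection $\gamma(X)$ is a null set. The case of $X^-_{ab}$ is symmetric. For almost every $g>g_1$ the non-empty compact set $Z_g$ thus has no isolated points, and for regular $g$ it has no interior. This gives (C).

It remains to establish Eq. (11). For an integer $M\ge1$ put

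$$A^\pm_M(P)=\{x:\ d(x\pm r,r)>Mr\ \text{ for some }0<r<1/M\},$$

$$\mathcal U^\pm_M=\{P\in\mathcal P_s:\ \big|[-M,M]\setminus A^\pm_M(P)\big|<1/M\}.$$

The sets $A_M^\pm(P)$ are open and decrease with $M$. Hence Eq. (11) holds for every $P$ that lies in all the $\mathcal U^\pm_M$.

Each $\mathcal U^\pm_M$ is open. Indeed, if $P_k\to P$, the potentials can be coupled so as to converge at every site. The operators then converge in the strong resolvent sense, and the measures $dN$ converge weakly. The integrand in Eq. (3) is non-negative and lower semicontinuous, so $d(t,r)$ is lower semicontinuous in $P$. Every point of $A^\pm_M(P)$ therefore lies in $A^\pm_M(P_k)$ for large $k$, and Fatou's lemma applies.

We now show that $\mathcal U^+_M$ is dense; the proof for $\mathcal U_M^-$ is identical. It suffices to approximate laws with a density $\varphi$ such that

$$c\le\varphi\le B\ \text{ on }[-R,R],\qquad\varphi=0\ \text{ elsewhere},\qquad R\ge M+1+16B. \tag{12}$$

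Such laws are dense: take any bounded compactly supported density and mix in a little of the uniform law on a long interval.

Let $n$ be a large integer and $L=n^{200}$. Choose *letters* $a_1,\dots,a_L$ independently with density $\varphi$. A *word* $w$ is a finite sequence of distinct letters, and $H_w$ is the tridiagonal matrix with diagonal $w$ and off-diagonal entries $-1$. Put

$$r_\ell=n^{-2}L^{-\ell}\log n .$$

The following covering property will be proved in the next section.

**(D)** *For each $x\in[-M,M]$, with probability at least $1-C/\log n$ there is a word $w$ of some length $\ell\in[n,2n]$ such that $H_w$ has an eigenvalue in $J_\ell=(x+r_\ell,x+2r_\ell)$. The bound is uniform in $x$.*

By (D) and Fubini's theorem, the measure of the set of $x\in[-M,M]$ without such a word tends to zero in probability. Also, the empirical law of the letters converges to $\varphi\,dq$ in probability. For each $n$ fix values of the letters so that both convergences take place, and define

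$$P_n=(1-n^{-3/2})\frac1L\sum_{i=1}^L\delta_{a_i}+n^{-3/2}\delta_Q,\qquad \log Q=n\log^2n. \tag{13}$$

Since $s<3/2$, we have $n^{-3/2}\log^sQ\to0$, and so $P_n\to\varphi\,dq$ in $\mathcal P_s$.

The rare value $Q$ acts as a barrier which isolates words. Let $t=x+r\in J_\ell$ be an eigenvalue of $H_w$. In a potential with law $P_n$ the pattern $Q,w,Q$ occurs with frequency at least $\frac12n^{-3}L^{-\ell}$. In a long finite section of $H$, place a copy of the eigenvector of $H_w$ on each occurrence. The copies have disjoint supports.

If $\psi$ is in their span, then $(H-t)\psi=-\chi$, where $\chi$ is supported on sites with potential $Q$ and $\|\chi\|\le2\|\psi\|$. The corrected vector $\tilde\psi=\psi+\chi/(Q-t)$ satisfies $\|\tilde\psi\|\ge\|\psi\|$ and

$$\|(H-t)\tilde\psi\|\le\frac{2\|\chi\|}{Q-t}\le\frac8Q\|\tilde\psi\| .$$

By the variational principle the section has at least one eigenvalue in $[t-8/Q,t+8/Q]$ per occurrence. The $dN$-measure of this closed interval is therefore at least $\frac12n^{-3}L^{-\ell}$. As $\log(1/r_\ell)=O(n\log n)$, Eq. (3) gives, for large $n$,

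$$d(t,r)\ge\tfrac12n^{-3}L^{-\ell}\log\frac{rQ}8\ge\tfrac14n^{-2}L^{-\ell}\log^2n\ge\frac r8\log n>Mr .$$

Thus $x\in A_M^+(P_n)$. It follows that $P_n\in\mathcal U_M^+$ for large $n$, and Baire's theorem yields Eq. (11).

**6.** We prove (D) by a second moment argument of the kind used for Khintchine's theorem; compare [17], where such arguments are applied to overlapping iterated function systems. The difficulty is that words with common letters have dependent spectra.

In this section averages are taken over the letters, $n$ is large, and constants depend only on $\varphi$ and $M$. Fix $x$. For a word $w$ of length $\ell\in[n,2n]$ let $Y_w$ be the number of eigenvalues of $H_w$ in $J_\ell$.

We begin with Wegner's estimates [18]. Let $m^\pm(t)$ be the resolvent entries of the two blocks of $H_w$ on either side of position $k$, taken at the sites adjacent to $k$. An empty block contributes zero. Eigenvalues whose eigenvectors do not vanish at $k$ solve the equation $w_k=\Phi(t)$, where $\Phi(t)=t+m^-(t)+m^+(t)$, and they have spectral weight $1/\Phi'(t)$. Hence the spectral measure of position $k$, averaged over the letter $w_k$ alone, has density

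$$\varphi(\Phi(t))\le B. \tag{14}$$

By the recursion (8), each of the events $|m^\pm(t)|>8B$ has probability at most $1/4$. For $t\in J_\ell$, condition (12) then shows that $|\Phi(t)|\le R$ with probability at least $1/2$. Summing over $k$, we find

$$\langle Y_w\rangle\ge cnr_\ell. \tag{15}$$

Write $D_u=\det(H_u-x)$, with $D_u=1$ for the empty word. Let $w^-$ be $w$ without its last letter. The one-step transfer matrices and their inverses are bounded, so for words of length at most $2n$

$$|D_u|\le C^n,\qquad |D_w|+|D_{w^-}|\ge C^{-n}.$$

Since the determinant is a product over eigenvalues, it follows that

$$Y_w\ge1\quad\Longrightarrow\quad|D_w|\le C^nr_\ell,\quad|D_{w^-}|\ge C^{-n}. \tag{16}$$

If $Y_w\ge2$, interlacing would put an eigenvalue of $H_{w^-}$ in $J_\ell$, contrary to the last inequality. Thus $Y_w$ is 0 or 1.

Next we discard words whose letters can be rearranged into another resonant word. Call $u$ a *relative* of $w$ if all its letters occur in $w$, and $u$ is neither $w$ nor the reversal of $w$. There are at most $3(2n)!\le C^nn^{2n}$ relatives. Put $\tau=n^{-10n}$. We claim that for each relative

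$$\operatorname{Prob}\{Y_w=1,\ |D_u|<\tau\}\le C^nr_\ell\,\tau^{1/4}. \tag{17}$$

Regard the determinants as polynomials with integer coefficients in the variables $a_i-x$. Let $\xi$ be the variable of the last letter of $w$. Its coefficient in $D_w$ is $D_{w^-}$. Its coefficient $A$ in $D_u$ is either zero or a product of two determinants. The polynomial

$$\Pi=D_{w^-}D_u-AD_w$$

does not involve $\xi$ and has degree at most two in every other variable.

This polynomial is not identically zero. The three-term recursion shows that $D_w$ and $D_{w^-}$ are coprime, so $\Pi\equiv0$ would make $D_w$ divide $D_u$. The top-degree term of each determinant is the product of its variables, and hence $D_u=D_w$. The terms of degree $\ell-2$ identify the pairs of adjacent letters. So $u$ would be $w$ or its reversal.

For any complex $\zeta_1,\zeta_2$, the Cauchy–Schwarz inequality gives

$$\big\langle|a_i-\zeta_1|^{-1/4}|a_i-\zeta_2|^{-1/4}\big\rangle\le1+4B,$$

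and the same bound holds with fewer factors. Factorise $\Pi$ in one variable, average over that variable, and repeat with the leading coefficient. The process ends with a non-zero integer. Therefore $\langle|\Pi|^{-1/4}\rangle\le(1+4B)^{2n}$.

On the event in Eq. (17) we have $|\Pi|\le C^n\tau$ and $|D_{w^-}|\ge C^{-n}$, by (16) and $r_\ell\le\tau$. These two conditions do not involve $\xi$, and by Markov's inequality their probability is at most $C^n\tau^{1/4}$. When they hold, the condition $|D_w|\le C^nr_\ell$ confines $\xi$ to an interval of length at most $C^nr_\ell$, with a larger $C$. This proves Eq. (17).

Let $T_w$ be the indicator of the event that $Y_w=1$ and $|D_u|\ge\tau$ for all relatives $u$ of $w$. Let $T$ be the sum of $T_w$ over all words of lengths $n,\dots,2n$. Since $C^nn^{2n}\tau^{1/4}\to0$, Eqs. (15) and (17) give $\langle T_w\rangle\ge cnr_\ell$. There are at least $L^\ell/2$ words of length $\ell$, so

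$$\langle T\rangle\ge c\log n. \tag{18}$$

We now estimate the variance. Words with no common letter give independent indicators. If $w'$ is a relative of $w$, then $T_wT_{w'}=0$ by (16). The word $w$ and its reversal contribute at most $2\langle T_w\rangle$ to $\sum_{w'}\langle T_wT_{w'}\rangle$.

In the remaining case $w'$ has length $\ell'$ and shares exactly $j$ letters with $w$, where $1\le j<\ell'$. Call the other positions of $w'$ *free*. We claim that

$$\langle T_{w'}\mid\text{letters of }w\rangle\le L^{j/2}r_{\ell'}. \tag{19}$$

Suppose first that $j>n/4$. Choose a free letter $a$ and write $w'=(u,a,u')$. The determinant $D_{w'}$ is affine in $a$ with slope $D_uD_{u'}$. If $T_{w'}=1$, this slope has modulus at least $\tau^2$, which is a condition independent of $a$. Averaging over $a$ and using (16), we bound the left-hand side of (19) by $C^n\tau^{-2}r_{\ell'}$. This is enough, because $C^n\tau^{-2}=C^nL^{n/10}\le L^{n/8}$.

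Suppose now that $j\le n/4$. Every position of $w'$ lies in a block of $2j+2$ consecutive positions, and every such block contains two adjacent free positions. Propagating from these by transfer matrices, we find that each normalised eigenvector of $H_{w'}$ satisfies

$$1\le C^j\sum_{k\text{ free}}\psi_k^2 .$$

So $Y_{w'}$ is at most $C^j$ times the sum of the spectral measures of $J_{\ell'}$ at the free positions. By Eq. (14), its conditional average is at most $C^j\,2nB\,r_{\ell'}\le L^{j/2}r_{\ell'}$. This completes the proof of (19).

For given $w$, $\ell'$ and $j$ there are at most $(4n^2)^jL^{\ell'-j}$ words $w'$. Their total contribution is thus at most $\langle T_w\rangle$ times

$$\sum_{\ell'=n}^{2n}L^{\ell'}r_{\ell'}\sum_{j\ge1}\big(4n^2L^{-1/2}\big)^j=o(1).$$

Hence $\operatorname{Var}T\le3\langle T\rangle$. Chebyshev's inequality and Eq. (18) give $\operatorname{Prob}\{T=0\}\le C/\log n$. This proves (D), and with it (C).

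**7.** We conclude with some consequences and limitations.

For compactly supported $P$, statement (B) gives an exact criterion. As $\varepsilon\to0$, $K_\varepsilon$ increases to $K$. The entropy $S(\varepsilon)$ stays bounded precisely when $dN$ has a density in $L\log L$, by Jensen's inequality in one direction and uniform integrability in the other. Therefore

$$\int_{g_1}^{g_2}K(g)\,dg<\infty\iff dN=\rho\,dx\ \text{ with }\int\rho\log(1+\rho)\,dx<\infty .$$

In particular, if $P$ has a bounded compactly supported density, then $\rho$ is bounded [18], and the number of contours is finite for almost every field. For the symmetric alloy with large $W$ the integral diverges.

The small contours are visible in the limit eigenvalue distribution, since each of them carries a positive fraction of the eigenvalues. In the setting of (C) we have $\Sigma=\mathbb R$. At almost every supercritical field, any two contours are then separated by a piece of real spectrum of positive weight, so the real and complex parts of the spectrum alternate infinitely often.

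The fields produced by (A) form a residual set, but we have not shown that this set has positive measure. The divergence in Eq. (5) does not decide the matter: the Takagi function has finite level sets at almost every height although their mean cardinality is infinite [19]. We do not know whether a bounded potential can have infinitely many contours for a set of fields of positive measure. Nor do we know whether "almost every" in (C) can be replaced by "every", or whether the exponent $3/2$ is optimal.
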